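# Raising Budgets Is Not Free: The Price of Individualized Privacy Progression in Convex Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Under *individualized differential privacy* (IDP), every data owner chooses its own privacy budget. Tian et al. (2026) suggest applying their INO-SGD algorithm to *individualized privacy progression* (IPP), where owners revise these budgets over time. We study its cost when budgets only increase and every published model must be nearly optimal for the current budget-weighted empirical loss. Consider convex Lipschitz losses in dimension $d$ and a fixed number $N\ge2$ of owners. Budgets are at most $1$, and each owner's budget times its number of records stays below a known cap $A\ge\sqrt d$. If $d$ is at least a large $N$-dependent multiple of $\log^2(2A)$, the optimal excess loss under Rényi IDP is

$$\Theta_N\!\Big(\sqrt d\,\big(A/\sqrt d\big)^{\kappa_N}\Big),\qquad \kappa_N=\frac{2^{N-1}-1}{3\cdot2^{N-1}-1}=\frac15,\ \frac3{11},\ \frac7{23},\ \dots$$

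A single release needs only $O(\sqrt d)$. For unequal caps, our bounds match up to the square root of a logarithm. The lower bound holds for smooth losses and extends to the full-batch INO-SGD objective when at most half of the weight lies in the tail. The upper bound rests on a packing theorem for affine functions along a path of bounded length.

## 1 Introduction

A model owner who trains on data from several owners may have to honor a different privacy budget for each. IDP-SGD (Boenisch et al., 2023) does so by giving each record an influence that grows with its budget. INO-SGD (Tian et al., 2026) also down-weights records with small losses, and consumes budgets at the same rate.

Both algorithms take the budgets as fixed. Tian et al. (App. A.3) observe that owners who are disappointed by a model may later raise their budgets, each by a different amount. They call such changes IPP and propose it as a further use of INO-SGD, without analyzing it. There is reason for optimism: with one common budget, raising it gradually costs at most a constant factor (Ligett et al., 2017), and for common additive-noise mechanisms it costs nothing (Koufogiannis et al., 2016).

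This raises a first question. **(I) After each revision, can the model be as good as if the owners had declared their current budgets from the start?** In Sec. 3.1 we show that it cannot. **With just two owners and smooth convex losses, every algorithm loses a polynomial factor in the worst case**, provided the dimension is at least logarithmic in the caps. Unequal increases change the owners' relative weights. Each change can force the model to depend on a new part of the same records.

The second question is **(II) how large must the loss be?** In Secs. 3.2 and 3.3 we give an algorithm that keeps its earlier models and retrains only when none is adequate. **For a fixed number of owners with known, comparable caps, and dimension at least polylogarithmic in those caps, it matches the lower bound up to a constant.** Sec. 4 lists the resulting rates. All proofs of theorems are in App. A.

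## 2 Background and Related Works

### 2.1 Individualized Privacy and Its Progression

Let $\mathbb B$ be the Euclidean unit ball in $\mathbb R^d$. Owner $n\in[N]$ holds $m_n$ records. We identify a record with its loss, a convex $1$-Lipschitz function $\mathbb B\to[-1,1]$, and write $\mathcal L_n$ for the owner's average loss. The sizes $m_n$ are public. Neighboring datasets differ by replacing one record, whereas Tian et al. add or remove one.

In each of finitely many rounds $t$, the owners announce budgets $\epsilon_n(t)\ge0$ and the algorithm publishes a model $\theta_t\in\mathbb B$. Budgets never decrease. The *weight* of owner $n$ is $a_n(t)=m_n\epsilon_n(t)$. We assume $a_n(t)\le A_n$ for public *caps* $A_1\ge\dots\ge A_N>0$.

**Definition 2.1 (Progressive privacy).** An algorithm is *progressively private* if, for every schedule of budgets, every $t$, and all datasets differing in one record of owner $n$, the two laws of $(\theta_1,\dots,\theta_t)$ have Rényi divergence $\mathfrak D_\alpha\le\alpha\,\epsilon_n(t)^2/2$ for all $\alpha>1$.

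Under the accounting bound for IDP-SGD (Tian et al., Thm. 2.2), an owner's sampling rate times its clipping threshold is proportional to $\epsilon_n$. We therefore weight each record by its budget and define the *excess loss*

$$\mathrm{Ex}(\theta;a)=\sum_n a_n\mathcal L_n(\theta)-\min_{\theta'\in\mathbb B}\sum_n a_n\mathcal L_n(\theta').$$

For one round, noisy gradient descent achieves expected excess $O(\sqrt d)$, the usual private rate (Bassily et al., 2014). Our goal is to keep $\mathrm{Ex}(\theta_t;a(t))$ small in every round. Throughout, $c$ and $C$ are positive absolute constants, and a subscript shows any dependence on a parameter.

### 2.2 Repeated Release and Relevance to This Work

**Gradual release.** Koufogiannis et al. (2016), Whitehouse et al. (2022), Andersson et al. (2025) and Wang et al. (2026) release one statistic at several privacy levels, each common to all records. Cyffers and Ziani (2026) study the limits of personalizing budgets. In IPP, the budgets are personal and their ratios change, so the target changes too.

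**Continual release.** The closest lower bound is due to Jain et al. (2023), who show that certain statistics of a stream of length $T$ require error $\widetilde\Omega(T^{1/3})$. We borrow their idea of steering successive outputs toward different blocks of the secret data. They steer by inserting new records. Here the dataset is fixed, and only $N$ numbers can move.

**Convex approximation.** Approximating a convex body in $\mathbb R^N$ to accuracy $\eta$ takes $O_N(\eta^{-(N-1)/2})$ points (Dudley, 1974). Our packing theorem counts only what is needed along a path of bounded length. Its proof uses the local geometry of log-Laplace transforms (as in Bubeck and Eldan, 2015) and the map of Minty (1962).

## 3 Methodology

### 3.1 Progression-Induced Utility Loss

Define

$$\mathcal K(R)=\prod_{n=2}^N\max\{1,A_n/R\}^{\,2^{1-n}},\qquad\text{and let } R_* \text{ solve } R_*=\sqrt{d\,\mathcal K(R_*)}. \tag{1}$$

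Since $\mathcal K$ is continuous and non-increasing, the solution is unique. If $A_2\ge\sqrt d$, then $\sqrt d\le R_*\le A_2$. Intuitively, $\mathcal K(R)$ is the number of different models that the owners can force at accuracy $R$. Publishing $k$ unrelated models multiplies the error by $\sqrt k$, which gives Eq. (1).

**Theorem 3.1 (Lower bound).** *Let $N\ge2$, $A_2\ge\sqrt d$, $m_1\ge A_1$ and $d\ge C(N^4+\log A_2)$. There is a fixed schedule within the caps with the following property. For every progressively private algorithm, some dataset of $1$-smooth losses and some round $t$ satisfy*

$$\mathbb E\,\mathrm{Ex}(\theta_t;a(t))\ge cR_*/N^2 .$$

*The same holds if the algorithm only guarantees owner 1 $(\epsilon,\delta)$-DP for the whole output sequence, where $\epsilon$ is that owner's final budget and $\delta\le1/(36m_1)$.*

The algorithm may know the schedule in advance. In the proof (App. A.1), the ratios $a_n/a_1$ move like the wheels of an odometer. A ratio is lowered by raising everyone else's budget. Each reading of the odometer selects a different block of owner 1's data.

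**Consequence for INO-SGD.** The full-batch INO-SGD objective sorts the records by decreasing loss and gives each record of owner $n$ a segment of length $\epsilon_n$. It weights each loss by the integral of an importance function over that segment. The function equals $1$ outside a final tail.

**Corollary 3.2.** *With sizes $2m_n$ and caps $2A_n$, the bound $cR_*/N^2$ of Thm. 3.1 also holds for excess in the full-batch INO-SGD objective, for any tail occupying at most half of the total length.*

*Proof.* The losses constructed in App. A.1 exceed $-1$. Give owner $n$ another $m_n$ records of constant loss $-1$. These fill the last half of the order and hence the whole tail. The objective is then that of Thm. 3.1 plus a term independent of $\theta$. ∎

**Unsuitability of straightforward approaches.** Suppose all caps equal $A$. Retraining whenever the total weight grows by $R$ takes about $A/R$ models. Covering all possible weights in Dudley's way takes about $(A/R)^{(N-1)/2}$. For $N\ge3$, both counts are polynomially larger than $\mathcal K(R)=(A/R)^{1-2^{1-N}}$. To match Thm. 3.1, **we must use both the short length of the path and its low dimension**.

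### 3.2 The CAR-GD Algorithm

We call our algorithm *cache-and-retrain gradient descent* (CAR-GD). As in private multiplicative weights (Hardt and Rothblum, 2010), a sparse-vector test decides when to update. Given a cache size $K$, set

$$\sigma=\sqrt{12K},\qquad R=16N\sigma\sqrt d .$$

**Training.** $\mathrm{Train}(a)$ starts at $0$ and takes $T=\lceil(NA_1)^2\rceil$ steps

$$\theta\leftarrow\mathrm{Proj}_{\mathbb B}\Big(\theta-\frac{1}{\sigma T\sqrt d}\Big[\sum_n a_n\nabla\mathcal L_n(\theta)+\sigma\sqrt T\,Z\Big]\Big),$$

with fresh $Z\sim\mathcal N(0,I_d)$ and a fixed rule for choosing each record's subgradient, of norm at most $1$. It returns the average of the points at which gradients were taken.

**Estimating losses.** For a cached model $\vartheta$, let $\widehat{\mathcal L}_n(\vartheta)=0$ if $a_n<1$. Otherwise let $p=\lfloor\log_2a_n\rfloor$ and

$$\widehat{\mathcal L}_n(\vartheta)=\mathcal L_n(\vartheta)+\sigma2^{-p}Z_{\vartheta,n,p}. \tag{2}$$

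Each standard Gaussian $Z_{\vartheta,n,p}$ is drawn once and reused.

**Algorithm 1 (CAR-GD).** Start with an empty cache. In round $t$, with $a=a(t)$:

1. The round is a *checkpoint* if $t=1$ or $\|a\|_1$ has grown by at least $R$ since the last checkpoint. If it is not, republish the last model and end the round.
2. If the cache is nonempty, choose a cached $\hat\vartheta$ minimizing $\sum_na_n\widehat{\mathcal L}_n(\vartheta)$. If $\mathrm{Ex}(\hat\vartheta;a)+\mathrm{Lap}(16\sigma)<7R+\nu$, publish $\hat\vartheta$ and end the round.
3. If the cache holds $K$ models, publish $0$ from now on. Otherwise cache and publish $\mathrm{Train}(a)$, and draw a new $\nu\sim\mathrm{Lap}(8\sigma)$.

### 3.3 Theoretical Analysis of CAR-GD

#### 3.3.1 Privacy Guarantee of CAR-GD

**Theorem 3.3 (Privacy of CAR-GD).** *Fix $\varepsilon\ge0$ and two datasets differing in one record of owner $n$. The sequence of models published before $\epsilon_n(t)$ first exceeds $\varepsilon$ satisfies $\mathfrak D_\alpha\le\alpha\varepsilon^2/2$ for all $\alpha>1$. This holds even if budgets are chosen as a function of earlier published models. In particular, CAR-GD is progressively private.*

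#### 3.3.2 CAR-GD Retrains Rarely

A model's weighted loss is an affine function of the normalized weights. Each new model is nearly best at the current weights and clearly beats all older models there. The next theorem limits how often this can happen.

**Theorem 3.4 (Packing along a path).** *Let $\Lambda_1\ge\dots\ge\Lambda_D\ge1$. For $s\in[k]$, let $x_s\in\mathbb R^D$ and $l_s(x)=\langle x,y_s\rangle-b_s$ with $\|y_s\|_\infty\le1$. Suppose that*

- *$\sum_{s<k}|x_{s+1,i}-x_{s,i}|\le\Lambda_i$ for every coordinate $i$;*
- *$l_s(x_s)\ge l_t(x_s)-1$ for all $s,t$;*
- *$l_t(x_t)\ge l_s(x_t)+2$ whenever $s<t$.*

*Then $k\le C_D\,\Lambda_1^{1/2}\Lambda_2^{1/4}\cdots\Lambda_D^{1/2^D}$.*

Taking $D=N-1$ shows that a small cache suffices.

**Theorem 3.5 (Utility of CAR-GD).** *Let $N\ge2$, $A_2\ge\sqrt d$ and $d\ge C_N\log^2(2A_1)$. There is a cache size, depending only on $d$ and the caps, for which every dataset and every schedule within the caps, adaptive or not, satisfy*

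$$\mathbb E\max_t\mathrm{Ex}(\theta_t;a(t))\le C_N\,R_*\sqrt{\log(2A_1/A_2)} .$$

The bound does not depend on the number of rounds.

## 4 Rates in Concrete Settings

Under the assumptions of Thms. 3.1 and 3.5, the optimal worst-case excess is $\Theta_N(R_*)$ whenever $A_1=O(A_2)$. The *price of progression*, relative to a single release, is then $R_*/\sqrt d$.

**Equal caps.** If every cap equals $A$, Eq. (1) gives the price $(A/\sqrt d)^{\kappa_N}$:

| Owners $N$ | 2 | 3 | 4 | 5 | limit |
|---|---|---|---|---|---|
| $\kappa_N$ | $1/5$ | $3/11$ | $7/23$ | $15/47$ | $1/3$ |

We have $1/3-\kappa_N\le2^{-N}$. Hence, once $N\ge\log_2\log_2A$, Thm. 3.1 gives excess $\Omega((Ad)^{1/3}/N^2)$. **Doubly logarithmically many owners already produce the cube-root behavior of continual release**, up to the factor $N^2$.

**Unequal caps.** Take three owners with $A_1=A_2=B\sqrt d$ and $A_3=B^s\sqrt d$, where $B\ge1$ and $0\le s\le1$. The price is $B^{1/5}$ for $s\le1/5$ and $B^{(2+s)/11}$ for $s\ge1/5$. The third owner starts to matter when its cap exceeds the error that the first two already force.

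## 5 Conclusion and Discussion

The guarantee that INO-SGD costs no additional privacy cannot be extended to cost-free tracking of rising budgets, by INO-SGD or by any other algorithm. For finitely many owners, the unavoidable loss is governed by Eq. (1).

**Limitations.** Our results are worst-case statements about convex empirical losses, and we report no experiments. The lower bound needs the objective to follow the current budgets, so it does not apply to an objective fixed in advance. We do not treat budget decreases or optimize running time, and the upper-bound constant grows quickly with $N$. When $A_1\gg A_2$, a gap of $\sqrt{\log(2A_1/A_2)}$ remains.

## References

- Andersson, Retschmeier, Nelson, Pagh (2025). Private lossless multiple release. arXiv:2505.22449.
- Bassily, Smith, Thakurta (2014). Private empirical risk minimization: Efficient algorithms and tight error bounds. FOCS.
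- Boenisch, Mühl, Dziedzic, Rinberg, Papernot (2023). Have it your way: Individualized privacy assignment for DP-SGD. NeurIPS.
- Borell (1974). Convex measures on locally convex spaces. Ark. Mat.
- Bubeck, Eldan (2015). The entropic barrier: A simple and optimal universal self-concordant barrier. COLT.
- Bun, Steinke (2016). Concentrated differential privacy: Simplifications, extensions, and lower bounds. TCC.
- Bun, Ullman, Vadhan (2014). Fingerprinting codes and the price of approximate differential privacy. STOC.
- Cyffers, Ziani (2026). Limits of personalizing differential privacy budgets. arXiv:2605.13503.
- Dudley (1974). Metric entropy of some classes of sets with differentiable boundaries. J. Approx. Theory.
- Dwork, Roth (2014). *The Algorithmic Foundations of Differential Privacy.*
- Dwork, Smith, Steinke, Ullman, Vadhan (2015). Robust traceability from trace amounts. FOCS.
- Hardt, Rothblum (2010). A multiplicative weights mechanism for privacy-preserving data analysis. FOCS.
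- Horn (1950). On the singular values of a product of completely continuous operators. PNAS.
- Jain, Raskhodnikova, Sivakumar, Smith (2023). The price of differential privacy under continual observation. ICML. arXiv:2112.00828.
- Koufogiannis, Han, Pappas (2016). Gradual release of sensitive data under differential privacy. J. Privacy and Confidentiality.
- Ligett, Neel, Roth, Waggoner, Wu (2017). Accuracy first: Selecting a differential privacy level for accuracy-constrained ERM. NeurIPS.
- Minty (1962). Monotone (nonlinear) operators in Hilbert space. Duke Math. J.
- Tian, Fan, Sim, Low (2026). INO-SGD: Addressing utility imbalance under individualized differential privacy. ICLR. arXiv:2605.07930.
- Wang et al. (2026). Multi-tier differential private query release. arXiv:2606.15543.
- Whitehouse, Ramdas, Wu, Rogers (2022). Brownian noise reduction: Maximizing privacy subject to accuracy constraints. NeurIPS.

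## A Proofs of Theoretical Results

### A.1 Proof of Theorem 3.1

*Proof outline.* We build a monotone schedule that visits a grid of about $\mathcal K(R_*)$ weight ratios. At each grid point, a good model must correlate with its own block of secret bits. A fingerprinting argument shows that private models cannot do so at all grid points.

*Full proof.* **Step 1: the grid.** Let $D=N-1$ and $\Lambda_i=\max\{1,A_{i+1}/R_*\}$. Put $k_{D+1}=1$ and, for $i=D,\dots,1$,

$$q_i=\big\lfloor\sqrt{\Lambda_i/k_{i+1}}\big\rfloor,\qquad k_i=q_ik_{i+1}.$$

By downward induction, $k_{i+1}\le\Lambda_i$. Hence $q_i\ge1$ and $\frac12\sqrt{\Lambda_ik_{i+1}}\le k_i\le\sqrt{\Lambda_ik_{i+1}}$. So $k=k_1$ satisfies

$$\mathcal K(R_*)/4\le k\le\mathcal K(R_*)\le A_2 .$$

List the grid $\prod_i\{0,\dots,q_i-1\}$ as $z^1,\dots,z^k$ in odometer order, starting at $0$, with coordinate 1 moving fastest. Define

$$\tau=\frac{R_*}{2NA_2},\qquad \beta_i=\frac{A_{i+1}}{A_2},\qquad x_i(z)=\tau q_iz_i .$$

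Coordinate $i$ makes $k_{i+1}$ sweeps, so the total variation of $x_i$ is at most $2\tau q_i(q_i-1)k_{i+1}$. This is zero if $q_i=1$. Otherwise $\Lambda_i=A_{i+1}/R_*$, and it is at most $2\tau\Lambda_i=\beta_i/N$. In particular, $0\le x_i\le\beta_i/N$ and $\tau\|z\|^2\le\|x(z)\|_1\le1$.

**Step 2: the schedule.** Let $V_t=\sum_{s<t}\sum_i|x_i(z^{s+1})-x_i(z^s)|/\beta_i$, so that $V_t\le1$. For $t\in[k]$, set

$$a_1(t)=\tfrac16A_2e^{V_t},\qquad a_{i+1}(t)=a_1(t)\big(\beta_i+x_i(z^t)\big).$$

A step changes $\log(\beta_i+x_i)$ by at most $|\Delta x_i|/\beta_i\le\Delta V$, so no weight decreases. Also $A_2/6\le a_1\le A_2/2$ and $a_{i+1}\le A_{i+1}$.

**Step 3: the losses.** Let $d'=\lfloor(d-N)/2\rfloor\ge d/4$. Write $\theta=(w,\phi)$ with $w=(y,y_0,u)$, where $y\in\mathbb R^D$, $y_0\in\mathbb R$ and $u,\phi\in\mathbb R^{d'}$. Any leftover coordinate is unused.

Choose unit vectors $v_z\in\mathbb R^{d'}$, one per grid point, with pairwise inner products at most $1/2$. Normalized random sign vectors work with positive probability, since each pair fails with probability at most $e^{-d'/8}<k^{-2}$. With $\gamma=1/(4\sqrt N)$, let

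$$w_z=\Big(\big(\gamma z_i/q_i\big)_i,\ \tfrac12\gamma\tau\|z\|^2,\ \tfrac14v_z\Big),\qquad \mathcal P=\mathrm{conv}\{w_z\}.$$

Then $\|w_z\|\le\sqrt2/4$. Every record of owner $i+1$ has loss $-\gamma y_i$. Every record of owner 1 has loss

$$\gamma\Big(y_0+\sum_i\beta_iy_i\Big)+\tfrac12\mathrm{dist}(w,\mathcal P)^2,$$

and the first $h=\lfloor\gamma^2\tau m_1\rfloor$ of them carry an additional term. Our assumptions give $\gamma^2\tau m_1\ge\sqrt d/(32N^2)\ge1$. So $\lambda=h/m_1$ satisfies

$$\frac{R_*}{64N^2A_2}\le\lambda\le\gamma^2\tau=\frac{R_*}{32N^2A_2}\le\frac1{128}. \tag{3}$$

Record $j\le h$ holds a secret $X_j=(X_{j,z})_z$ with $X_{j,z}\in\{\pm1\}^{d'}$. Let $g_{j,z}=(v_z,X_{j,z}/(16\sqrt{d'}))$, which has squared norm $257/256$. The additional term is

$$\psi_j(u,\phi)=\max_{g\in\mathrm{conv}\{g_{j,z}\}_z}\Big[\langle g,(u,\phi)\rangle-\tfrac1{64}\big(\|g\|^2-\tfrac{257}{256}\big)\Big].$$

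It is convex and $32$-smooth, and $\psi_j\ge\langle g_{j,z},\cdot\rangle$ for every $z$. All losses are convex, $33$-smooth and $3$-Lipschitz on $\mathbb B$. At the end we subtract their values at $0$ and divide by $33$, which affects only $c$.

**Step 4: what a good model must do.** Fix $t$ and write $z=z^t$. Let $F=\sum_na_n(t)\mathcal L_n/a_1(t)$, $\bar X_z=h^{-1}\sum_jX_{j,z}$ and $\zeta=(-\gamma x(z),\gamma,\lambda v_z)$. The lower bound on $\psi_j$ gives

$$F(\theta)\ge\Big[\langle\zeta,w\rangle+\tfrac12\mathrm{dist}(w,\mathcal P)^2\Big]+\frac{\lambda}{16\sqrt{d'}}\langle\bar X_z,\phi\rangle. \tag{4}$$

For $z'\ne z$, Eq. (3) implies

$$\langle\zeta,w_{z'}-w_z\rangle\ge\tfrac12\gamma^2\tau\|z'-z\|^2-\tfrac12\lambda\ge0 .$$

Thus $w_z$ minimizes $\langle\zeta,\cdot\rangle$ on $\mathcal P$, and the bracket in Eq. (4) is minimized at $w^\circ=w_z-\zeta$. Let $\phi^\circ=-\bar X_z/(4\|\bar X_z\|)$, or $0$ if $\bar X_z=0$. Since $\|\zeta\|\le0.26$, we have $(w^\circ,\phi^\circ)\in\mathbb B$.

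At this point $u^\circ=(\frac14-\lambda)v_z$. For every $j$ and $z'\ne z$,

$$\big\langle g_{j,z}-g_{j,z'},\,(u^\circ,\phi^\circ)-\tfrac1{32}g_{j,z}\big\rangle\ge\tfrac12\big(\tfrac14-\tfrac1{128}\big)-\tfrac1{32}-\tfrac1{16}\cdot\tfrac{257}{256}>0 .$$

So $g_{j,z}$ attains the maximum defining $\psi_j$, and Eq. (4) is an equality at $(w^\circ,\phi^\circ)$. Writing $\phi_t$ for the last block of $\theta_t$, we obtain

$$\mathrm{Ex}(\theta_t;a(t))\ge\frac{A_2}{6}\big(F(\theta_t)-\min_{\mathbb B} F\big)\ge\frac{A_2\lambda}{96\sqrt{d'}}\Big(\langle\bar X_{z^t},\phi_t\rangle+\tfrac14\|\bar X_{z^t}\|\Big). \tag{5}$$

**Step 5: fingerprinting.** This step follows Bun et al. (2014) and Dwork et al. (2015). Draw $\mu$ uniformly from $[-1,1]^{kd'}$. Given $\mu$, draw the $X_j$ independently, with independent coordinates and mean $\mu$. By Jensen's inequality,

$$\mathbb E\|\bar X_z\|\ge\mathbb E\|\bar X_z\|_1/\sqrt{d'}\ge\sqrt{d'}/2 .$$

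Let $\boldsymbol\phi=(\phi_1,\dots,\phi_k)$, so $\|\boldsymbol\phi\|\le\sqrt k$. For a coordinate $\iota$, let $G(\mu_\iota)=\mathbb E[\boldsymbol\phi_\iota\mid\mu_\iota]$. Differentiating the Bernoulli likelihood gives

$$(1-\mu_\iota^2)G'(\mu_\iota)=\mathbb E\Big[\boldsymbol\phi_\iota\sum_j(X_{j,\iota}-\mu_\iota)\,\Big|\,\mu_\iota\Big].$$

By integration by parts, the left side has mean $2\,\mathbb E[\mu_\iota\boldsymbol\phi_\iota]$. Summing over coordinates,

$$\mathbb E\langle\boldsymbol\phi,\bar X\rangle=\Big(\frac12+\frac1h\Big)\sum_j\mathbb E\,W_j,\qquad W_j=\langle\boldsymbol\phi,X_j-\mu\rangle. \tag{6}$$

Let $\boldsymbol\phi'$ be the output when $X_j$ is replaced by a conditionally independent copy, and let $W_j'=\langle\boldsymbol\phi',X_j-\mu\rangle$. Then $\mathbb EW_j'=0$ and $\mathbb EW_j'^2\le k$. Owner 1's final budget $\epsilon$ lies in $[A_2/(6m_1),A_2/(2m_1)]$, so $\epsilon\le1/2$. Also $R_*/4\le\sqrt{kd'}\le R_*$.

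We claim that $|\mathbb EW_j|\le2\epsilon\sqrt k$. Condition on $\mu$ and both datasets, and let $p,p'$ be the two output densities.

- Under Def. 2.1, $\chi^2(p\|p')\le e^{\epsilon^2}-1\le2\epsilon^2$. Cauchy–Schwarz, followed by averaging, gives $|\mathbb EW_j|\le\epsilon\sqrt{2k}$.
- Under $(\epsilon,\delta)$-DP, use $|p-p'|\le(e^\epsilon-1)p'+(p-e^\epsilon p')_++(p'-e^\epsilon p)_+$. Each of the last two terms integrates to at most $\delta$, and $|W_j|\le2k\sqrt{d'}$. Hence $|\mathbb EW_j|\le(1.3\epsilon+4\delta\sqrt{kd'})\sqrt k$. Finally, $4\delta\sqrt{kd'}\le A_2/(9m_1)\le2\epsilon/3$.

By Eq. (6), $|\mathbb E\langle\boldsymbol\phi,\bar X\rangle|\le3h\epsilon\sqrt k$. By Eq. (3), $h\epsilon\le\lambda A_2/2\le R_*/256$. Averaging Eq. (5) gives

$$\frac1k\sum_t\mathbb E\,\mathrm{Ex}(\theta_t;a(t))\ge\frac{A_2\lambda}{96}\Big(\frac18-\frac{3h\epsilon}{\sqrt{kd'}}\Big)\ge\frac{A_2\lambda}{96\cdot16}\ge\frac{cR_*}{N^2}.$$

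Some dataset and some round attain at least this average. ∎

### A.2 Proof of Theorem 3.3

Say that a mechanism has *cost* $\rho$ if $\mathfrak D_\alpha\le\alpha\rho$ for all $\alpha>1$. We use two standard results.

- Gaussian noise of standard deviation $s$ on a query of sensitivity $\Delta$ has cost $\Delta^2/(2s^2)$. An $\varepsilon'$-DP mechanism has cost $\varepsilon'^2/2$. Costs add under adaptive composition (Bun and Steinke, 2016).
- Compare adaptively chosen queries of sensitivity $\Delta$ with a threshold, and stop at the first one above it. With threshold noise $\mathrm{Lap}(2\Delta/\varepsilon')$ and query noise $\mathrm{Lap}(4\Delta/\varepsilon')$, this is $\varepsilon'$-DP (Dwork and Roth, 2014, Thm. 3.23).

Stop the run before $\epsilon_n$ exceeds $\varepsilon$. Split it into at most $K$ blocks, each beginning with a call to Train. Let each block reveal the following, in order.

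1. *All noisy gradients.* Each has sensitivity at most $2\varepsilon$, so their total cost is $2\varepsilon^2/\sigma^2$.
2. *Every estimate (2) of the new model that the stopped run could use.* Only those for owner $n$ depend on the changed record. They have sensitivity $2/m_n$ and $2^p\le m_n\varepsilon$. Their cost is at most $\sum_p2\cdot4^p/(m_n\sigma)^2\le8\varepsilon^2/(3\sigma^2)$.
3. *The test outcomes, up to the first failure.* Earlier revealed values determine each $\hat\vartheta$ and $a$. The query $\mathrm{Ex}(\hat\vartheta;a)$ has sensitivity at most $4\varepsilon$. These tests are therefore $(\varepsilon/\sigma)$-DP and cost $\varepsilon^2/(2\sigma^2)$.

The total cost is at most $6K\varepsilon^2/\sigma^2=\varepsilon^2/2$. The published models are a post-processing of the revealed values. ∎

### A.3 Proof of Theorem 3.4

*Proof outline.* We smooth the upper envelope of the $l_s$. Its Hessian gives disjoint ellipsoids around the points $x_s$. We map these into a tube around the path and compare volumes at $D+1$ scales. Every ellipsoid takes a large share of the tube at one of these scales.

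*Full proof.* Let $f(x)=\max\{l_1(x),\dots,l_k(x),\|x\|_1-b\}$, with $b$ so large that the last term is inactive at every $x_s$. The conjugate $f^*(y)=\sup_x[\langle x,y\rangle-f(x)]$ is convex and bounded on $Q=[-1,1]^D$. Define

$$\Phi(x)=\log\int_Qe^{\langle x,y\rangle-f^*(y)}\,dy,$$

and let $p_x$ be the log-concave density on $Q$ proportional to the integrand. Its mean is $\nabla\Phi(x)\in Q$ and its covariance is $H(x)=\nabla^2\Phi(x)\succ0$. Write $\|u\|_x^2=u^\top H(x)u$.

**Step 1: the Hessian varies slowly.** By Borell's lemma (Borell, 1974), every centered log-concave real variable $U$ satisfies $\mathbb E|U|^3\le C_0(\mathbb EU^2)^{3/2}$, for an absolute $C_0\ge1$. Third derivatives of $\Phi$ are third central moments of $p_x$. So Hölder's inequality gives, for $u\neq0$,

$$\Big|\frac{d}{dr}\log\|u\|_{x+rv}^2\Big|\le C_0\|v\|_{x+rv}.$$

Taking $u=v$ shows that $1/\|v\|_{x+rv}$ is $(C_0/2)$-Lipschitz in $r$. Suppose $\|v\|_x\le\rho_0:=1/(2C_0)$. Then $\|v\|_{x+rv}\le1/C_0$ for $r\in[0,1]$, and integration yields

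$$\tfrac14H(x)\preceq H(x+v)\preceq4H(x). \tag{7}$$

**Step 2: each slope is close to the mean.** We have $f^*(y_s)\le b_s$. For all $y$, we also have $\langle x_s,y\rangle-f^*(y)\le f(x_s)\le l_s(x_s)+1$. Thus $p=p_{x_s}$ satisfies $p(y_s)\ge e^{-1}p(y)$. By log-concavity, $p((y+y_s)/2)\ge p(y)/2$.

Let $\bar y=\nabla\Phi(x_s)$, and let $|\cdot|$ be the norm dual to $\|\cdot\|_{x_s}$. A change of variables gives

$$D=\int|y-\bar y|^2p(y)\,dy\ge2^{-D-1}\int\Big|\frac{y+y_s}2-\bar y\Big|^2p(y)\,dy\ge2^{-D-3}|y_s-\bar y|^2 .$$

Hence $|y_s-\nabla\Phi(x_s)|\le B:=\sqrt{2^{D+3}D}$.

**Step 3: disjoint ellipsoids.** For $s<t$,

$$\langle x_t-x_s,y_t-y_s\rangle=(l_t-l_s)(x_t)-(l_t-l_s)(x_s)\ge1 .$$

Suppose $r=\|x_t-x_s\|_{x_s}\le\rho_0$. Split $y_t-y_s$ at the points $\nabla\Phi(x_t)$ and $\nabla\Phi(x_s)$. By Step 2 and Eq. (7), the left side is at most $2Br+4r^2+Br$. In all cases, therefore,

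$$r\ge5\rho,\qquad\text{where }\rho=\tfrac15\min\{\rho_0,1/(3B+4)\}.$$

It follows that the ellipsoids $E_s=\{x:\|x-x_s\|_{x_s}<\rho\}$ are disjoint. Indeed, a common point of $E_s$ and $E_t$ would give $H(x_s)\preceq16H(x_t)$ by Eq. (7), and then $r<\rho+4\rho$.

**Step 4: comparing volumes.** Let $\Lambda=\mathrm{diag}(\Lambda_i)$. Let $\omega_{s,1}\ge\dots\ge\omega_{s,D}$ be the square roots of the eigenvalues of $\Lambda H(x_s)\Lambda$. We show that for every $M\ge1$,

$$\sum_{s=1}^k\ \prod_{i:\,\omega_{s,i}>M}\frac{\omega_{s,i}}{\Lambda_i}\le C_DM. \tag{8}$$

Consider

$$\Psi(x)=M\Lambda^{-1}x+\nabla\Phi(x),\qquad U_s=E_s\cap\{x_s+\Lambda\xi/M:\|\xi\|<1\}.$$

The map $\Psi$ is the gradient of a strictly convex function, so it is injective. The sets $\Psi(U_s)$ are thus disjoint. Each lies in $M\Lambda^{-1}x_s+[-2,2]^D$. The centers of these cubes lie on a path of $\ell_1$-length at most $DM$, so

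$$\sum_s\mathrm{vol}\,\Psi(U_s)\le(DM+1)6^D .$$

Now fix $s$, and let $j$ be the number of $\omega_{s,i}$ exceeding $M$. In the variable $\xi$, the set $U_s$ contains an open box with half-sides $\rho\min\{1,M/\omega_{s,i}\}/\sqrt D$, aligned with the eigenvectors. Its volume is at least $c_D\prod_{i\le j}M/\omega_{s,i}$.

Let $G=\Lambda^{1/2}H(x_s)\Lambda^{1/2}$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_D$. By Eq. (7), the Jacobian of $\xi\mapsto\Psi(x)$ is

$$\det\big(I+H(x)\Lambda/M\big)\ge\det\big(I+G/(4M)\big)\ge\prod_{i\le j}\frac{\lambda_i}{4M}.$$

The product of the $j$ largest singular values is submultiplicative (Horn, 1950). Applied to $\Lambda^{1/2}G\Lambda^{1/2}$, this gives $\prod_{i\le j}\omega_{s,i}^2\le\prod_{i\le j}\Lambda_i\lambda_i$. Multiplying the volume and Jacobian bounds, we get $\mathrm{vol}\,\Psi(U_s)\ge c_D\prod_{i\le j}\omega_{s,i}/\Lambda_i$. This proves Eq. (8).

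**Step 5: choosing the scales.** Put $M_D=1$ and $M_{i-1}=\sqrt{\Lambda_iM_i}$, so that $M_0=\prod_i\Lambda_i^{2^{-i}}$. Downward induction gives $M_i\le\Lambda_i$ for $i\ge1$. Hence $M_0\ge\dots\ge M_D=1$.

Set $\omega_{s,D+1}=0$. Define the *type* of $s$ as the least $j\in\{0,\dots,D\}$ with $\omega_{s,j+1}\le M_j$. For $i\le j$ we then have $\omega_{s,i}>M_{i-1}\ge M_j$. So the term of $s$ in Eq. (8), with $M=M_j$, is at least

$$\prod_{i\le j}\frac{M_{i-1}}{\Lambda_i}=\prod_{i\le j}\frac{M_i}{M_{i-1}}=\frac{M_j}{M_0}.$$

Each of the $D+1$ types therefore has at most $C_DM_0$ members. ∎

### A.4 Proof of Theorem 3.5

Write $L=\log(2A_1/A_2)$. We first transfer Thm. 3.4 to monotone weights.

**Lemma A.1.** *Let $R>0$ and $0\le a^1\le\dots\le a^k\le(A_1,\dots,A_N)$ coordinatewise. Suppose that $\mathrm{Ex}(\vartheta_s;a^s)\le R$ for all $s$, and that $\mathrm{Ex}(\vartheta_s;a^t)\ge5R$ whenever $s<t$. Then $k\le C'_NL\,\mathcal K(R)$, for a constant $C'_N\ge1$.*

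*Proof.* Let $S_s=\|a^s\|_1$. Since $\mathrm{Ex}(\cdot\,;a)\le2\|a\|_1$, we have $S_s\ge R$ for $s\ge2$. Group these indices by the condition $P\le S_s<2P$, where $P\in\{R,2R,4R,\dots\}$ and $P\le NA_1$. Within one group, define for $i\in[N-1]$

$$x_{s,i}=\frac{2P\,a^s_{i+1}}{R\,S_s},\qquad y_{s,i}=\frac{\mathcal L_1(\vartheta_s)-\mathcal L_{i+1}(\vartheta_s)}2,\qquad b_s=\frac PR\mathcal L_1(\vartheta_s).$$

Then $l_s(x_t)=-\frac P{RS_t}\sum_na^t_n\mathcal L_n(\vartheta_s)$. As $P/S_t\in(1/2,1]$, the last two hypotheses of Thm. 3.4 hold.

Within the group, $a_n^s$ increases inside $[0,2\min\{A_n,P\}]$ and $1/S_s$ decreases inside $[1/(2P),1/P]$. The variation of their product is at most $3\min\{A_n,P\}/P$. So the first hypothesis holds with

$$\Lambda_i=6\max\big\{1,\min\{A_{i+1},P\}/R\big\}.$$

By Thm. 3.4, the group has at most $C_N\mathcal K(R)\min\{1,\sqrt{P/A_2}\}$ members. The terms with $P\le A_2$ form a geometric series, and there are at most $C_NL$ other groups. ∎

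Choose $K=\lceil C'_NL\,\mathcal K(R_*)\rceil+1$. By Eq. (1), the algorithm's parameter $R$ satisfies $R_*\le R\le C_NR_*\sqrt L$.

**Accuracy of training.** Let $\theta^*$ minimize the weighted loss. Noise-free gradients have norm at most $NA_1\le\sqrt T$. The standard projected-subgradient inequality bounds the excess of Train by

$$\frac{\sigma\sqrt d}2+\frac1{\sigma\sqrt d}+\frac{\sigma}{T\sqrt d}\sum_{r=1}^T\|Z_r\|^2+\frac\sigma{\sqrt T}\sum_{r=1}^T\langle Z_r,\theta^*-\theta^{(r)}\rangle .$$

The chi-square sum exceeds $5Td$ with probability at most $e^{-d}$. The last term is a sub-Gaussian martingale sum with variance proxy $4\sigma^2$, so it exceeds $3\sigma\sqrt d$ with probability at most $e^{-d}$. Conditionally on the past, the excess is thus at most $10\sigma\sqrt d\le R$, except with probability $2e^{-d}$.

**The good event.** Consider the event that

- every call to Train has excess at most $R$;
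- every Gaussian in Eq. (2) has magnitude at most $\sqrt d$;
- every Laplace variable has magnitude at most $16\sigma\sqrt d$.

There are at most $K\le C_NA_1^2$ calls, $KN(1+\log_2A_1)$ such Gaussians and $K+1+NA_1$ Laplace variables. The event fails with probability at most $C_NA_1^3e^{-\sqrt d/2}$. By the assumption on $d$, this is at most $1/(NA_1)$.

On this event, each estimated weighted loss is accurate to within $2N\sigma\sqrt d=R/8$. So $\hat\vartheta$ is within $R$ of the best cached model. The two noise terms in a test total at most $32\sigma\sqrt d\le R$. There are two outcomes.

- If the test passes, the published model has excess at most $8R$.
- If it fails, $\hat\vartheta$ has excess at least $6R$, so every cached model has excess at least $5R$.

The trained models therefore satisfy Lemma A.1. Their number is at most $C'_NL\,\mathcal K(R)<K$, so the cache never fills. Between checkpoints, the excess of a fixed model changes by less than $2R$. Hence every published model has excess at most $10R$.

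Off the event, the excess is at most $2NA_1$. We conclude that

$$\mathbb E\max_t\mathrm{Ex}(\theta_t;a(t))\le10R+2\le C_NR_*\sqrt L .\qquad∎$$
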